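# A SHORT PROOF OF THE KOWAL–WILCZYŃSKI THEOREM ON MINIMAX ESTIMATION IN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with coefficients in an ellipsoid, a weighted squared error loss, and errors of which only the mean and covariance are known. Kowal and Wilczyński (2025) proved that, under two explicit conditions on the matrices of the problem, the minimax linear estimator is minimax among all estimators. We give a short, self-contained proof under the same conditions. It keeps their prior on the coefficients and builds the least favorable errors from independent random signs. As a separate complement, we show that their second condition can be omitted for two coefficients, but not in general for three.

**2020 Mathematics Subject Classification:** Primary 62C20; Secondary 62J05, 62F30.

**Key words and phrases:** minimax estimator, ellipsoidal constraint, least favorable prior.

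## 1. INTRODUCTION

Let the observed vector $Y\in\mathbb R^n$ follow the model

$$Y=X\beta+\epsilon, \tag{1.1}$$

in which $X$ is a known $n\times p$ matrix of rank $p$. The law $P$ of $\epsilon$ is an unknown member of the class $\mathcal P$ of all distributions with mean $0$ and covariance $I_n$. For given positive definite matrices $A$ and $B$, the vector $\beta$ satisfies $\beta'B\beta\leqslant1$, and an estimator $\widehat\beta$ has risk

$$R(\widehat\beta,\beta,P)=\mathbb E_P\big[(\widehat\beta(Y)-\beta)'A(\widehat\beta(Y)-\beta)\big].$$

Write $\mathcal D$ for the class of all Borel estimators and $\mathcal D_L$ for the linear ones. An estimator is *minimax* in a class if it minimizes $\sup_{\beta,P}R$ over that class.

The problem in $\mathcal D_L$ goes back to Kuks and Olman (1971), and Gaffke and Heiligers (1989) solved it explicitly under a nonnegative definiteness condition. For commuting $X'X$, $A$ and $B$, Blaker (2000) found the minimax linear estimator, and Wilczyński (2007) showed that it is minimax in $\mathcal D$.

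Kowal and Wilczyński (2025) treated noncommuting matrices. They obtained minimaxity in $\mathcal D$ from the Gaffke–Heiligers condition and one further inequality, called (C1) and (C2) below. Their proof takes the estimator from the Gaffke–Heiligers theorem and shows that it is Bayes for a least favorable prior. To construct the errors, they decompose $I_n$ into $3^p2^{n-p}$ terms and solve moment equations for the locations and masses of the atoms. They then compare the Bayes rule with the linear rule on each kind of atom.

In this paper we give a shorter proof. A coin decides whether the statistician sees a rescaled vector of independent signs or a rescaled copy of the parameter multiplied by one random sign. The moments can be read off directly, and each of the two cases has the required posterior mean. Condition (C2) serves only to keep the means of the signs in $[-1,1]$. No result on minimax linear estimation is needed.

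The prior on the parameter, the risk formula and the splitting of the mean into two parts come from Kowal and Wilczyński (2025). The Bayes argument is classical (see Lehmann and Casella (1998), Chapter 5). Encoding a number by a biased sign is the randomized response device of Warner (1965); see also Duchi, Jordan and Wainwright (2018).

## 2. MAIN RESULTS

Kowal and Wilczyński state their theorem for the following canonical form of (1.1), and so do we:

$$Z=D\gamma+\epsilon,\qquad D=\begin{bmatrix}I_p\\0\end{bmatrix}\in\mathbb R^{n\times p},\qquad \gamma\in\Gamma=\{\gamma:\gamma'\tilde B\gamma\leqslant1\}. \tag{2.1}$$

The law of $\epsilon$ is in $\mathcal P$, and the loss is

$$\tilde L(\widehat\gamma,\gamma)=(\widehat\gamma-\gamma)'\tilde A(\widehat\gamma-\gamma),\qquad \tilde A=\Lambda\tilde B\Lambda,$$

where $\tilde B=[b_{ij}]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ are positive definite. Put

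$$\kappa=\frac{\operatorname{tr}(\tilde B)+1}{\operatorname{tr}(\Lambda\tilde B)},\qquad N=\kappa\Lambda-I_p,\qquad C=I_p-(\kappa\Lambda)^{-1}=\operatorname{diag}(c_1,\dots,c_p). \tag{2.2}$$

These definitions give

$$\operatorname{tr}(N\tilde B)=1,\qquad N(I_p-C)=C. \tag{2.3}$$

The two conditions are:

**(C1)** $N$ is nonnegative definite;

**(C2)** $\displaystyle\max_i\frac{(\kappa\lambda_i-1)^2}{(\kappa\lambda_i)^2}+\max_i\frac1{(\kappa\lambda_i)^2b_{ii}}\leqslant1$.

Our construction is summarized in the next statement, which is proved in Section 5.1.

**PROPOSITION 2.1.** *Under* (C1) *and* (C2) *there exist random vectors $\theta\in\mathbb R^p$ and $Z\in\mathbb R^n$, with finitely many values, such that*

(a) $\theta'\tilde B\theta=1$;

(b) $\mathbb E(Z\mid\theta)=D\theta$ *and* $\operatorname{Cov}(Z\mid\theta)=I_n$;

(c) $\mathbb E(\theta\mid Z)=CD'Z$.

**THEOREM 2.1** (Kowal and Wilczyński (2025)). *In the model* (2.1), *assume* (C1) *and* (C2). *Then*

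$$\widehat\gamma_*(Z)=CD'Z=(I_p-\kappa^{-1}\Lambda^{-1})D'Z \tag{2.4}$$

*is minimax in $\mathcal D$ and is the unique minimax linear estimator. The minimax risk is $v=\operatorname{tr}(C\tilde AC)+\kappa^{-2}$.*

*Proof.* Since $\widehat\gamma_*(Z)-\gamma=CD'\epsilon-(\kappa\Lambda)^{-1}\gamma$, for all $\gamma\in\Gamma$ and $P\in\mathcal P$ we have

$$R(\widehat\gamma_*,\gamma,P)=\operatorname{tr}(C\tilde AC)+\kappa^{-2}\gamma'\tilde B\gamma\leqslant v. \tag{2.5}$$

Take $(\theta,Z)$ from Proposition 2.1. By (a) and (b), conditionally on $\theta$ the vector $Z$ follows (2.1) with $\gamma=\theta$. Hence every $\widehat\gamma\in\mathcal D$ satisfies

$$\sup_{\gamma,P}R(\widehat\gamma,\gamma,P)\geqslant\mathbb E\tilde L(\widehat\gamma(Z),\theta)=v+\mathbb E\tilde L(\widehat\gamma(Z),\widehat\gamma_*(Z))\geqslant v.$$

In the equality, the cross term vanishes by (c), and $\mathbb E\tilde L(\widehat\gamma_*(Z),\theta)=v$ by (a) and (2.5).

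Thus $\widehat\gamma_*$ is minimax in both $\mathcal D$ and $\mathcal D_L$, and any rule with maximum risk $v$ agrees with it almost surely at $Z$. For a linear rule this means $\widehat\gamma=\widehat\gamma_*$, because $\mathbb EZZ'\succeq I_n$. ∎

## 3. EXAMPLES

The first example shows the construction numerically. The second uses random signs in a different way.

**EXAMPLE 3.1.** Let $n=p=3$ and $\Lambda=\operatorname{diag}(\frac52,\frac52,\frac54)$, and let $\tilde B$ be any positive definite matrix with diagonal $(\frac14,\frac14,1)$. Then $\kappa=1$ and $C=\operatorname{diag}(\frac35,\frac35,\frac15)$. Both conditions hold, the second with equality.

The vector $\theta$ takes each of the values $\pm2e_1,\pm2e_2$ with probability $\frac3{16}$, and each of $\pm e_3$ with probability $\frac18$, where the $e_i$ are the standard basis vectors. When $\theta$ lies on the $i$th axis, $Z$ is drawn as follows.

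- With probability $\frac{16}{25}$, set $Z=\frac54S$. Here $S_i$ is the sign of $\theta_i$, and the other coordinates of $S$ are independent fair signs.
- With probability $\frac9{25}$, set $Z=\frac53T\theta$. The sign $T$ equals $1$ if $i\leqslant2$, and equals $1$ with probability $\frac23$ if $i=3$.

For instance, at $Z=\frac54(1,1,1)'$ the posterior mean is $(\frac34,\frac34,\frac14)'=CZ$.

**EXAMPLE 3.2.** Let $p=2$ and assume only (C1). Let $u_1,u_2$ be orthonormal eigenvectors of $\tilde B$, and put $\nu_{ij}=u_i'Nu_j$. As $\nu_{12}^2\leqslant\nu_{11}\nu_{22}$, two suitably correlated fair signs give a symmetrically distributed $\theta$ with $u_i'\theta=\pm\sqrt{\nu_{ii}}$ and $\mathbb E\theta\theta'=N$. Then $\theta'\tilde B\theta$ is constant, and it equals $1$ by (2.3).

Given $\theta$, let $u_i'D'Z$ take the values $\pm\sqrt{1+\nu_{ii}}$ with mean $u_i'\theta$, and let $Z_3,\dots,Z_n$ be fair signs, all independently. This gives (b).

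The posterior mean is an odd function of $D'Z$, whose four possible values are two linearly independent vectors and their negatives. It therefore equals $KD'Z$ for some matrix $K$. From $N=\mathbb E(\theta Z')D=K(N+I_2)$ we get $K=C$, which is (c). Hence for $p=2$ the conclusion of Theorem 2.1 holds without (C2).

## 4. CONCLUDING REMARKS

The original construction places atoms at points $DC^{-1}\gamma$, so as written it needs $N$ to be positive definite. Ours does not invert $C$ and covers singular $N$ directly. It uses only the parameter values $\pm e_i/\sqrt{b_{ii}}$. It therefore also gives Corollary 4.1 of Kowal and Wilczyński (2025), in which $\Gamma$ is replaced by these $2p$ points.

Those authors asked whether (C1) alone is sufficient, and expected that it is. Example 3.2 confirms this for $p=2$, but in general the answer is negative.

**PROPOSITION 4.1.** *For $n=p=3$ there exist $\tilde B$ and $\Lambda$ satisfying* (C1) *for which the estimator* (2.4) *is not minimax in $\mathcal D$.*

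The proof, in Section 5.2, uses a limiting argument and does not give numerical values of the matrices. It plays no part in the proof of Theorem 2.1.

## 5. APPENDIX

### 5.1. Proof of Proposition 2.1

*The parameter.* For $i=1,\dots,p$, let $\theta$ take each of the values $\pm e_i/\sqrt{b_{ii}}$ with probability $(\kappa\lambda_i-1)b_{ii}/2$. These numbers are nonnegative by (C1) and sum to $1$ by (2.3). Property (a) holds, and

$$\mathbb E\theta=0,\qquad \mathbb E\theta\theta'=N. \tag{5.1}$$

*The observation.* By (C1) we have $0\leqslant c_i<1$, and $C\ne0$ because $N\neq0$. Put $r=\max_ic_i\in(0,1)$ and $q=\sqrt{1-r^2}$. Condition (C2) says that $(1-c_i)/\sqrt{b_{ii}}\leqslant q$ for all $i$. So, given $\theta$ on the $i$th axis, we can draw independent signs $S_1,\dots,S_n,T\in\{-1,1\}$ with

$$\mathbb E(S\mid\theta)=D(I_p-C)\theta/q,\qquad \mathbb E(T\mid\theta)=c_i/r,$$

where $S=(S_1,\dots,S_n)'$. Using a coin independent of $(\theta,S,T)$, set

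$$Z=\begin{cases}S/q&\text{with probability }q^2,\\ TD\theta/r&\text{with probability }r^2.\end{cases}$$

*Property* (b). Given $\theta$, at most one coordinate of $S$ is biased, so $\mathbb E(SS'\mid\theta)=I_n$. Since $c_i\theta=C\theta$,

$$\mathbb E(Z\mid\theta)=D(I_p-C)\theta+DC\theta=D\theta,\qquad \mathbb E(ZZ'\mid\theta)=I_n+D\theta\theta'D'.$$

*Property* (c). Again because at most one coordinate is biased,

$$\Pr(S=s\mid\theta)=2^{-n}\big(1+\theta'(I_p-C)D's/q\big),\qquad s\in\{-1,1\}^n.$$

By (5.1), $S$ is uniformly distributed, and Bayes' formula with (2.3) gives

$$\mathbb E(\theta\mid S)=N(I_p-C)D'S/q=CD'(S/q).$$

Next, let $u$ be a value of $T\theta$ on the $i$th axis. It arises from $(\theta,T)=(u,1)$ or $(-u,-1)$, with probabilities in the ratio $(1+c_i/r):(1-c_i/r)$. Hence

$$\mathbb E(\theta\mid T\theta=u)=c_iu/r=CD'(Du/r).$$

So the conditional mean of $\theta$ given $Z$ and the coin is $CD'Z$, whichever way the coin falls. Averaging over the coin proves (c). ∎

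This completes the proof of Theorem 2.1.

### 5.2. Proof of Proposition 4.1

Define a positive definite matrix $M$, of trace $11$, by

$$x'Mx=(x_1+2x_2)^2+(x_2-2x_3)^2+x_3^2.$$

For any $C=\operatorname{diag}(c_1,c_2,c_3)$ with $0<c_i<1$, put

$$\Lambda=(I-C)^{-1},\qquad N=\Lambda-I,\qquad \tilde B=\tfrac1{11}N^{-1/2}MN^{-1/2}.$$

Then $\kappa=1$, the notation agrees with (2.2), and (C1) holds. Suppose that $CZ$ is minimax for every such $C$. We derive a contradiction in three steps.

*Step 1: for each $C$, some pair $(\theta,Z)$ satisfies* (a)–(c) *almost surely.* Let $\mathcal M$ be the convex set of laws of $(\theta,Z)$ such that $\theta\in\Gamma$, $\mathbb E(Z\mid\theta)=\theta$ and $\operatorname{Cov}(Z\mid\theta)\preceq I$. Second moments are bounded on $\mathcal M$, which gives tightness and uniform integrability of $Z$. The mean condition therefore passes to weak limits, and the covariance bound does so by Fatou's lemma. Thus $\mathcal M$ is weakly compact. For bounded continuous $h:\mathbb R^3\to\mathbb R^3$, the functionals

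$$F_h=\mathbb E[h(Z)'\tilde A(CZ-\theta)],\qquad G=\mathbb E(1-\theta'\tilde B\theta)\geqslant0$$

are affine and continuous on $\mathcal M$.

Assume that the $F_h$ have no common zero in $\mathcal M_0=\{G=0\}$. By compactness, finitely many of them have none. Separating their joint image of $\mathcal M_0$ from the origin, we find one $h$ with $F_h<0$ on $\mathcal M_0$. Then $\max(G,-F_h)\geqslant a$ on $\mathcal M$ for some $a>0$.

By (2.5), the risk of $CZ+th(Z)$ at $(\gamma,P)$ is

$$v-G+2tF_h+O(t^2),$$

where the functionals are evaluated at the corresponding law with $\theta\equiv\gamma$, and the remainder is uniform. For small $t>0$ this is everywhere at most $v-ta$, contrary to minimaxity.

Hence some law in $\mathcal M$ satisfies (a) and (c). For this law, put $\Sigma=\mathbb E\theta\theta'$ and $V=\mathbb E\operatorname{Cov}(Z\mid\theta)\preceq I$. Then $\Sigma=\mathbb E\theta Z'=C(\Sigma+V)$, so $\Sigma=NV$. As $\Sigma$ is symmetric, $N$ and $V$ commute, and thus $N-\Sigma=N(I-V)\succeq0$. But $\operatorname{tr}(\tilde B(N-\Sigma))=0$ by (a) and (2.3). Therefore $V=I$, which gives (b).

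*Step 2: reduction to the plane.* The vectors $\xi=N^{-1/2}\theta$ and $\eta=N^{-1/2}CZ$ satisfy $\xi'M\xi=11$ and

$$\mathbb E(\xi\mid\eta)=\eta,\qquad \mathbb E(\eta\mid\xi)=C\xi,\qquad \operatorname{Cov}(\eta\mid\xi)=C-C^2. \tag{5.2}$$

Both lie in the fixed compact set $\{x'Mx\leqslant11\}$, and (5.2) can be tested against continuous functions. Keeping $c_1,c_2$ fixed and taking a weak limit, we obtain such a pair for $c_3=1$.

For this pair $\eta_3=\xi_3$, so (5.2) also holds conditionally on $\xi_3$. With $W=\mathbb E(\xi\xi'\mid\xi_3)$ we get

$$CW=\mathbb E(\eta\xi'\mid\xi_3)=\mathbb E(\eta\eta'\mid\xi_3)=CWC+C-C^2,$$

that is, $C(W-I)(I-C)=0$. Hence $W=\operatorname{diag}(1,1,\xi_3^2)$, and $\operatorname{tr}(MW)=11$ forces $\xi_3=\pm1$.

Condition on a value of $\xi_3$, change the signs of both vectors if that value is $-1$, and drop the third coordinates. For every $C=\operatorname{diag}(c_1,c_2)$ with $0<c_i<1$, this gives a planar pair satisfying (5.2), with $\xi$ on the boundary of

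$$\mathcal E=\{x\in\mathbb R^2:(x_1+2x_2)^2+(x_2-2)^2\leqslant10\}.$$

*Step 3: the contradiction.* Let $H$ be the convex hull of the support of $\xi$. By (5.2), almost surely $\eta\in H$ and hence $C\xi\in H$. Thus $CH\subset H\subset\mathcal E$.

Put $\ell=(C-C^2)^{-1}(-2,1)'$, and let $u$ maximize $\ell'x$ over the support of $\xi$. An outer normal to $\mathcal E$ at $u$ is

$$w=(u_1+2u_2,\;2u_1+5u_2-2)'.$$

Both $\ell'(u-\eta)$ and $w'(u-\eta)$ are nonnegative. Given $\xi=x$, the mean of their product is

$$\ell'(u-Cx)\cdot w'(u-Cx)+\ell'(C-C^2)w.$$

By continuity this is nonnegative on the whole support of $\xi$. At $x=u$ we obtain

$$\Big(\frac{u_2}{c_2}-\frac{2u_1}{c_1}\Big)\,w'(I-C)u+u_2-2\geqslant0. \tag{5.3}$$

Now take $c_1=1-1/k$ and $c_2=1-1/k^3$, and let $k\to\infty$ along a subsequence on which $u\to u^*$. Since $u$ and $w$ stay bounded, (5.3) gives $u_2^*\geqslant2$. On the other hand, $C^{k^2}u\in\mathcal E$ and $C^{k^2}\to\operatorname{diag}(0,1)$. So $(0,u_2^*)'\in\mathcal E$, and therefore $4(u_2^*)^2\leqslant10$, a contradiction. ∎
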